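# DIMENSION REDUCTION BY RESCALING IN KERNEL DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang's rescaled smoothed bootstrap resamples from a kernel density estimate that has been shrunk by a freely chosen amount. We ask when rescaling changes the order of the mean integrated squared error (MISE), and not merely its constant. For the normal kernel, with matrix shrinkage and bandwidth, we answer this for every square integrable non-normal density in $d$ dimensions. Split off the largest independent normal factor, leaving a density $g$ in $k$ dimensions. The smallest MISE of the rescaled estimator then has the same order as the smallest MISE of the standard estimator of $g$. No smoothness is assumed; with two square integrable derivatives the rate is $n^{-4/(4+k)}$ instead of $n^{-4/(4+d)}$. If the density has a finite mean, no data-driven choice of the parameters does better asymptotically, and if it is also bounded, cross-validation attains the minimum. The kernel affects the rate. For the spherical Epanechnikov kernel it is $n^{-8/(8+d+k)}$ when the density has four moments, four square integrable derivatives and a nonvanishing characteristic function. In one dimension, for square integrable densities and nonnegative square integrable kernels of finite variance, the order improves exactly at normal densities and at stationary densities of first-order autoregressions driven by the kernel.

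*Key words and phrases:* Cross-validation, dimension reduction, kernel density estimation, mean integrated squared error, non-Gaussian components, rescaling, smoothed bootstrap.

## 1. Introduction

The smoothed bootstrap of Efron (1979) draws its resamples from a kernel density estimate $\hat f_h$. Because smoothing inflates the variance, Silverman and Young (1987) and Jones (1991) shrink the estimate back to the sample variance. Wang (1995) let the amount of shrinking be a free parameter and studied

$$\hat f_{h,b}(x)=(1+r)\hat f_h\{x+r(x-\bar X)\},\qquad r=(1+|b|h^2)^{\operatorname{sgn}(b)/2}-1. \tag{1.1}$$

His Theorem 4.1 shows that the best $b$ lowers the constant in the usual $n^{-4/5}$ expansion of the MISE. His Corollary 4.1 shows that this constant vanishes only at a normal density.

In this paper we ask for which densities rescaling changes the *order* of the MISE, and by how much. The expansion cannot settle this, since it requires two derivatives, a vanishing bandwidth and a fixed $b$. We impose none of these restrictions, and we work in any dimension.

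Let $X_1,\ldots,X_n$ be independent copies of $X$, which has a square integrable density $f$ on $\mathbb R^d$. Let the kernel $K$ be a square integrable probability density with mean zero and identity covariance, and let $Z\sim K$ be independent of $X$. For $\theta=(A,c,B)$, with $A$ a $d\times d$ matrix, $c$ a vector and $B$ a nonsingular matrix, put

$$\hat f_\theta(x)=\frac1{n|\det B|}\sum_{i=1}^nK\{B^{-1}(x-AX_i-c)\},\qquad H=BB^T. \tag{1.2}$$

The standard estimator has $A=I$ and $c=0$. Estimator (1.1) has $d=1$, $A=(1+r)^{-1}$, $B=Ah$ and $c=(1-A)\bar X$. Let $M_n(f)$ be the infimum of the MISE of the standard estimator over nonrandom $B$, and let $M_n^*(f)$ be the infimum of the MISE of (1.2) over nonrandom $\theta$.

We say that $f$ has a *normal factor* if, after an invertible affine change of coordinates, a nonempty block of coordinates is standard normal and independent of the rest. Taking this block as large as possible, we write

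$$X=(Y,G),\qquad f=g\otimes\gamma. \tag{1.3}$$

Here $\gamma$ is the standard normal density in $d-k$ dimensions, and $g$ is a density in $k$ dimensions with no normal factor. An affine change of coordinates only multiplies $M_n$ and $M_n^*$ by a constant, so we may assume (1.3) when studying them.

Model (1.3) is that of non-Gaussian component analysis (Blanchard *et al.* (2006)). Samarov and Tsybakov (2007) showed, in a multiple index model of this type, that aggregation attains the rate available when the index space is known. It is therefore known that a $k$-dimensional rate is attainable by a procedure built for the purpose. It is also known that suitably modified kernel estimators do well at a normal density (Jones (1991), Hjort and Glad (1995)). What appears to be new here is an exact order for each individual density, smooth or not, and in particular the lower bound that rules out every other source of gain.

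Section 2 develops the bias inequalities on which the results rest. In Section 3 we show that, for the normal kernel and non-normal $f$, $M_n^*(f)$ has the order of $M_n(g)$. Thus rescaling removes the normal factor and, up to a constant, does nothing else. Section 4 treats data-driven parameters for this kernel, including the centring in (1.1). Section 5 treats other kernels. There a normal coordinate can cost half a dimension, and a second family of exceptional densities appears.

## 2. Bias of the rescaled estimator

We write $\|\cdot\|$ for the $L^2$ norm of a function and the spectral norm of a matrix, and $\varphi_u$ for the Fourier transform of $u$. Put $\kappa=\varphi_K$. Matrices are partitioned according to (1.3). The letter $C$ denotes positive constants that may depend on $f$ and $K$, and $a_n\asymp b_n$ means that $C^{-1}\le a_n/b_n\le C$ for large $n$.

Let $T_\theta f$ be the law of $AX+c+BZ$, and put $\beta(\theta)=\|T_\theta f-f\|$. In this notation we allow $B$ to be singular, and we write $K_B*f$ for the case $A=I$, $c=0$. If $A$ is invertible, $T_\theta$ acts on any $u\in L^2$ through

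$$\varphi_{T_\theta u}(\xi)=e^{ic^T\xi}\kappa(B^T\xi)\varphi_u(A^T\xi),$$

and its operator norm is at most $|\det A|^{-1/2}$.

The MISE of (1.2) equals $R(\theta)-\|T_\theta f\|^2/n$, where

$$R(\theta)=\beta(\theta)^2+\frac vn,\qquad v=\|K\|^2(\det H)^{-1/2}. \tag{2.1}$$

Now $\|T_\theta f\|^2\le2\|f\|^2+2R$. Hence the ratio of the MISE to $R$ tends to one uniformly on any set of parameters where $n\inf R\to\infty$. This holds in all our lower bounds, so we may work with $R$.

Put $\omega(\xi)=\min(|\xi|^2,1)$. Taylor's theorem and the Riemann–Lebesgue lemma give an $a\in(0,1]$ such that

$$|\kappa(\xi)|\le e^{-a\omega(\xi)},\qquad|1-\kappa(\xi)|\le2\omega(\xi). \tag{2.2}$$

Integrating over a ball on which $|\varphi_f|\ge1/2$, we obtain

$$\|f-K_B*f\|\ge C^{-1}\min(1,\|H\|). \tag{2.3}$$

As $\det H\le\|H\|^d$, it follows that

$$M_n(f)\ge C^{-1}n^{-4/(4+d)}. \tag{2.4}$$

It is standard that $M_n(f)\to0$, and that the order in (2.4) is attained if $f$ has square integrable derivatives up to order two.

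The first theorem says that a map which contracts very little cannot cancel much of the smoothing bias. It is a discrete relative of the estimates for degenerate Ornstein–Uhlenbeck operators of Bramanti *et al.* (2010). Their constants depend on the matrices involved, whereas we need one that does not.

**THEOREM 2.1.** *Let $0<\rho\le1$, and let every eigenvalue of $A$ have modulus at least $e^{-\rho}$. Then for all $c$, all $B$ and all $u\in L^2$,*

$$\|u-K_B*u\|\le C_0(\|u-T_\theta u\|+\rho\|u\|),$$

*where $C_0$ depends only on $d$ and $K$.*

**PROOF.** Put $M=A^T$, $U=|\varphi_u|$, $W=|\varphi_u-\varphi_{T_\theta u}|$ and $q(\xi)=a\omega(B^T\xi)\le1$. By (2.2),

$$U(\xi)\le W(\xi)+e^{-q(\xi)}U(M\xi).$$

Let $m=\lceil1/\rho\rceil$ and $S_j(\xi)=\sum_{i=0}^{j-1}q(M^i\xi)$. Iteration gives

$$U(\xi)\le\sum_{j=0}^{m-1}e^{-S_j(\xi)}W(M^j\xi)+e^{-S_m(\xi)}U(M^m\xi). \tag{2.5}$$

We first bound $S_j$ from below. For $1\le l<m$, the eigenvalues $\lambda_p$ of $M^l$ have modulus at least $e^{-1}$. The Cayley–Hamilton identity $\prod_p(I-M^l/\lambda_p)=0$ gives

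$$I=\sum_{p=1}^da_pM^{lp},\qquad\sum_p|a_p|\le4^d.$$

Therefore $q(\xi)\le16^d\sum_{p=1}^dq(M^{lp}\xi)$. For $1\le j\le m$, sum this over $1\le l\le(j-1)/d$ and add $q(\xi)$ to both sides. The left side becomes $\lceil j/d\rceil q(\xi)$, and each exponent $lp$ occurs at most $d$ times on the right. Thus $S_j\ge\delta jq$ with $\delta=d^{-2}16^{-d}$. Consequently

$$q\sum_{j=0}^{m-1}e^{-S_j}\le\frac2\delta,\qquad qe^{-S_m}\le\frac\rho\delta. \tag{2.6}$$

Multiply (2.5) by $q$. By (2.6) and the Cauchy–Schwarz inequality, the squared norm of the resulting sum is at most

$$\frac2\delta\sum_{j=0}^{m-1}\int q(\xi)e^{-S_j(\xi)}W(M^j\xi)^2d\xi.$$

Substitute $\eta=M^j\xi$ in the $j$-th term. The Jacobian $|\det M|^{-j}$ is at most $e^{2d}$ for $j\le m$. With $q_i=q(M^{-i}\eta)$, the remaining weights on $W(\eta)^2$ add up to at most

$$q_0+\sum_{j\ge1}q_je^{-(q_1+\cdots+q_j)}\le1+\int_0^\infty e^{-s}ds=2.$$

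The last term of (2.5), multiplied by $q$, has norm at most $e^d\rho\|U\|/\delta$. Hence

$$\|qU\|\le2e^d\delta^{-1/2}\|W\|+e^d\delta^{-1}\rho\|U\|.$$

By (2.2) the transform of $u-K_B*u$ is bounded by $2qU/a$, and Plancherel's theorem completes the proof. □

To use the theorem we must show that a small bias forces $\rho$ to be correspondingly small. This takes three lemmas. Note that $L^2$ convergence of densities to $f$ implies weak convergence.

**LEMMA 2.1.** *Suppose that $V_j$ and $A_jV_j+N_j$ both converge in law to $X$, with $N_j$ independent of $V_j$. Then $A_j$ is bounded and $N_j$ is tight. If $N_j=c_j+B_jZ$, then $\theta_j=(A_j,c_j,B_j)$ is bounded and each of its limit points satisfies $T_\theta f=f$.*

**PROOF.** Since $X$ has a density, there is an $\varepsilon>0$ such that $|\varphi_{V_j}|\le1-\varepsilon$ on the unit sphere for large $j$. The second convergence gives a fixed ball about the origin on which $|\varphi_{V_j}(A_j^T\xi)|>1-\varepsilon$ for large $j$. So $A_j^T$ maps this ball into the unit ball, and $A_j$ is bounded. Hence $N_j$ is tight. The same argument applied to $\kappa$ bounds $B_j$, and then $c_j$ is bounded. The last claim follows by taking limits. □

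Let $\mathcal S$ be the set of matrices $A$ such that $AX+c$ has the law of $X$ for some $c$. These matrices are invertible, and by Lemma 2.1 they form a compact group. The next proof uses the idempotent method for decomposability semigroups; see Jurek and Mason (1993).

**LEMMA 2.2.** *Let $k\ge1$. If $X$ has the law of $AX+c+N$, with $N\sim N(0,H)$ independent of $X$, then $H_{11}=0$ and $A_{12}=0$. Every matrix in $\mathcal S$ is block diagonal.*

**PROOF.** First let $k=d$. By Lemma 2.1, the triples $(A,c,H)$ that preserve the law of $X$ in this way form a compact semigroup under composition. The closure of the powers of any element therefore contains an idempotent $(P,c_0,\Sigma)$.

The $m$-th power of $(A,c,H)$ has covariance component $\sum_{i<m}A^iH(A^i)^T\ge H$, so $\Sigma\ge H$. Idempotence means that $P^2=P$, $Pc_0=0$ and $P\Sigma P^T=0$. Thus $X$ is distributed as the sum of $PX$ and an independent normal vector in the complementary subspace $\ker P$. That vector is nondegenerate on $\ker P$, since $X$ has a density. There is no normal factor, so $\ker P=\{0\}$ and $H=0$.

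In general, $Y$ has the law of $A_{11}Y+c_1$ plus an independent normal vector with covariance $H_{11}+A_{12}A_{12}^T$. By the first case this covariance vanishes. If $A\in\mathcal S$, then $A_{11}$ is invertible, and so $A_{21}Y+A_{22}G$ must be independent of $Y$. Hence $A_{21}=0$. □

Call $f$ *$K$-autoregressive* if $T_\theta f=f$ for some $\theta$ with $B\ne0$. Put $\Delta(A)=\min_{S\in\mathcal S}\|AS-I\|$. The following proof combines the iteration device of saturation theory (Butzer and Berens (1967)) with the usual construction of one-parameter subgroups of a closed matrix group.

**LEMMA 2.3.** *Assume one of the following:*

(a) *$K$ is normal, $k\ge1$, and $H$ is restricted to the form $\operatorname{diag}(H_1,0)$;*

(b) *$k=d$ and $f$ is not $K$-autoregressive.*

*Then there is an $\varepsilon_0>0$ such that $\beta(\theta)\le\varepsilon_0$ implies*

$$\Delta(A)\le C\beta(\theta),\qquad\|f-K_B*f\|\le C\beta(\theta). \tag{2.7}$$

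**PROOF.** Composing $\theta$ with an affine map that preserves $f$ changes none of $T_\theta f$, $B$ and $\Delta(A)$. We may therefore assume that $\Delta(A)=\|A-I\|$.

If the first inequality fails, there are $\theta_j$ with $\beta_j\le1/j$ and $\Delta_j>j\beta_j$. By Lemma 2.1, together with Lemma 2.2 in case (a), every limit point has $B=0$ and $A\in\mathcal S$. So $B_j\to0$ and $\Delta_j\to0$. Pass to a subsequence along which $(A_j-I)/\Delta_j$ converges to a matrix $L$.

Fix $0<t\le1/3$ and put $m_j=\lfloor t/\Delta_j\rfloor$. Then $A_j^{m_j}\to e^{tL}$, and $\|A_j^i-I\|\le e^t-1\le1/2$ for $i\le m_j$. The powers $T_{\theta_j}^i$ thus have norm at most $2^{d/2}$, and telescoping gives

$$\|T_{\theta_j}^{m_j}f-f\|\le2^{d/2}m_j\beta_j\to0.$$

Now $T_{\theta_j}^{m_j}f$ is the law of $A_j^{m_j}X+c_j'+N_j$. Here $c_j'$ is a constant and $N_j=\sum_{i<m_j}A_j^iB_jZ_i$, with $Z_i$ independent copies of $Z$. Let $\Sigma_j$ be the covariance of $N_j$. In both cases $H_j$ is supported on its first block, so

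$$\tfrac14m_j\operatorname{tr}H_j\le\operatorname{tr}(\Sigma_j)_{11}\le\operatorname{tr}\Sigma_j\le\tfrac94m_j\operatorname{tr}H_j. \tag{2.8}$$

By (2.2), $|\varphi_{N_j}(\xi)|\le\exp(-a\xi^T\Sigma_j\xi)$ for $|\xi|\le1$ and large $j$. Since $c_j'+N_j$ is tight by Lemma 2.1, $\Sigma_j$ is bounded. Lindeberg's condition holds because $B_j\to0$ and $m_j\operatorname{tr}H_j$ is bounded. Along a further subsequence we conclude that $X$ has the law of $e^{tL}X+c'+N$, with $N\sim N(0,\Sigma)$ independent of $X$ and $\Sigma=\lim\Sigma_j$.

Lemma 2.2 gives $\Sigma_{11}=0$, and then (2.8) gives $\Sigma=0$. Hence $e^{tL}\in\mathcal S$ for all $0<t\le1/3$, and so $e^{-\Delta_jL}\in\mathcal S$ for large $j$. But $\|A_je^{-\Delta_jL}-I\|=o(\Delta_j)$, which contradicts the definition of $\Delta_j$.

This proves the first inequality. For small $\varepsilon_0$, the eigenvalues of $A$ then have modulus at least $e^{-2C\beta}$. The second inequality follows from Theorem 2.1 with $\rho=2C\beta$, or with $\rho\downarrow0$ if $\beta=0$. □

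## 3. Estimation with the normal kernel

In this section and the next, $K$ is the standard normal density, and $\phi_H$ denotes the $N(0,H)$ density. A normal $f$ is reproduced exactly by taking $A=0$, so we exclude that case. Our main result is the following.

**THEOREM 3.1.** *For the normal kernel and every square integrable non-normal density $f$ on $\mathbb R^d$,*

$$M_n^*(f)\asymp M_n(g),$$

*where $g$ is the $k$-dimensional density in* (1.3).

**PROOF.** Take $A=\operatorname{diag}(I_k,0)$, $c=0$ and $H=\operatorname{diag}(H_1,I_{d-k})$. Then $\hat f_\theta$ is the product of $\gamma$ and the standard estimator of $g$. Hence $M_n^*(f)\le\|\gamma\|^2M_n(g)$.

For the lower bound we may assume that $\beta(\theta)\le\varepsilon_0$, since otherwise $R(\theta)>\varepsilon_0^2$, while $M_n(g)\to0$. Split $A=(A_1,A_2)$ into its first $k$ and last $d-k$ columns. Then $T_\theta f$ is the law of $A_1Y+c$ plus an independent normal vector with positive definite covariance $Q=H+A_2A_2^T$.

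We move as much of this normal vector as possible into the linear part. Let $Q_2$ consist of the last $d-k$ columns of $Q$, and define

$$\tilde A_2=Q_2Q_{22}^{-1/2},\qquad H_1=Q_{11}-Q_{12}Q_{22}^{-1}Q_{21}.$$

When $k=d$, simply take $H_1=H$. Then $Q=\tilde A_2\tilde A_2^T+\operatorname{diag}(H_1,0)$. So the parameters $\tilde A=(A_1,\tilde A_2)$, $c$ and $\operatorname{diag}(H_1,0)$ give the same law $T_\theta f$, and they satisfy condition (a) of Lemma 2.3. Therefore

$$\Delta(\tilde A)\le C\beta,\qquad\|g-\phi_{H_1}*g\|\le C\beta. \tag{3.1}$$

In particular $Q_{22}=\tilde A_{22}^2$ is bounded, and

$$\det H\le\det Q=\det H_1\det Q_{22}\le C\det H_1.$$

Combining these bounds with (2.1) gives

$$R(\theta)\ge C^{-1}\left\{\|g-\phi_{H_1}*g\|^2+\frac{(4\pi)^{-k/2}}{n(\det H_1)^{1/2}}\right\}\ge C^{-1}M_n(g).$$

By (2.4), $nM_n(g)\to\infty$, so the same lower bound holds for the MISE. □

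We record a by-product for Section 5. Since $\mathcal S$ consists of block diagonal matrices, (3.1) shows that $A_{21}$ and $\tilde A_{12}$ are $O(\beta)$. By (2.3) and (3.1), so is $H_1$. As $H_{11}\le Q_{11}=H_1+\tilde A_{12}\tilde A_{12}^T$, we have

$$\|H_{11}\|+\|A_{21}\|\le C\beta(\theta) \tag{3.2}$$

whenever $\beta(\theta)$ is sufficiently small.

Applying (2.4) and the remark after it to $g$ gives the following.

**COROLLARY 3.1.** *Under the conditions of Theorem* 3.1, *$M_n^*(f)\ge C^{-1}n^{-4/(4+k)}$. If $f$ has square integrable derivatives up to order two, then*

$$M_n^*(f)\asymp n^{-4/(4+k)},\qquad M_n(f)\asymp n^{-4/(4+d)}.$$

As an example, take the multivariate form of the mixture considered by Wang (1995),

$$f(x)=p\phi_\Sigma(x-\mu)+(1-p)\phi_\Sigma(x+\mu),\qquad0<p<1,\quad\mu\ne0. \tag{3.3}$$

Here $k=1$, so the rescaled estimator has rate $n^{-4/5}$ in every dimension. For a rough example, let $X$ be any invertible linear image of one uniform and $d-1$ normal variables, all independent. The standard estimator of a uniform density has squared bias of order $h$, so $M_n^*(f)\asymp n^{-1/2}$, again in every dimension. By contrast, if $f$ has no normal factor, then no contraction, shear, rotation or shift improves the order.

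## 4. Data-driven rescaling

The parameters used in the upper bound of Theorem 3.1 depend on $k$, on the splitting (1.3), and on the mean and covariance of the normal factor. We now show that none of these needs to be known.

Write $\theta=(A,c,H)$ and $\operatorname{ISE}(\theta)=\|\hat f_\theta-f\|^2$. Let $\hat\theta$ minimize

$$\operatorname{CV}(\theta)=\|\hat f_\theta\|^2-\frac2{n(n-1)}\sum_{i\ne j}\phi_H(X_i-AX_j-c)$$

over

$$\Theta_n=\{\theta:\ \|A\|\le n,\ |c|\le n,\ n^{-3}I\le H\le nI\}.$$

The proof below follows the plan of Stone (1984) for the standard estimator. The lower bound of Corollary 3.1 is what allows the plan to work for the larger family.

**THEOREM 4.1.** *Let $K$ be normal, and let $f$ be square integrable and non-normal with $E|X|<\infty$. Then, almost surely,*

$$\frac{\inf_\theta\operatorname{ISE}(\theta)}{M_n^*(f)}\to1,$$

*the infimum being over all $\theta$. If $f$ is also bounded, then $\operatorname{ISE}(\hat\theta)/M_n^*(f)\to1$ almost surely.*

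**PROOF.** Put $w_y=\phi_H(\cdot-Ay-c)$, $\bar w=Ew_X=T_\theta f$ and $\tau=\|\bar w\|$. Then $\tau^2\le\|w_y\|^2=v$. By Corollary 3.1, $R\ge C^{-1}n^{-4/5}$. Hence, uniformly in $\theta$,

$$\beta^2\le R,\qquad v\le nR,\qquad\tau^2\le2\|f\|^2+2R\le Cn^{4/5}R. \tag{4.1}$$

Let

$$\ell(x)=\langle w_x-\bar w,\bar w-f\rangle,\qquad p(x,y)=\langle w_x-\bar w,w_y-\bar w\rangle.$$

Expanding the square gives

$$\operatorname{ISE}=\beta^2+\frac1{n^2}\sum_i\|w_{X_i}-\bar w\|^2+\frac2n\sum_i\ell(X_i)+\frac1{n^2}\sum_{i\ne j}p(X_i,X_j).$$

The second term differs from $v/n$ by at most $3\tau v^{1/2}/n\le Cn^{-1/10}R$.

The kernel $p$ is degenerate, meaning that it has mean zero in each argument. Since $0\le\langle w_x,w_y\rangle\le v$, we have $Ep^2\le v\tau^2$. The covariance operator of $w_X$ has Hilbert–Schmidt norm $(Ep^2)^{1/2}$, so $E\ell^2\le\beta^2(Ep^2)^{1/2}$. Also $|p|\le4v$ and $|\ell|\le2v^{1/2}\beta$. By (4.1),

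$$|\ell|\le Cn^{9/10}R,\quad E\ell^2\le Cn^{9/10}R^2,\quad|p|\le CnR,\quad Ep^2\le Cn^{9/5}R^2. \tag{4.2}$$

For the linear term we use Bernstein's inequality. For the quadratic term we use Proposition 2.3(c) of Arcones and Giné (1993): if $p$ is symmetric and degenerate, with $|p|\le L$ and $Ep^2\le\sigma^2$, then for a universal constant $C_1$,

$$P\Big\{\Big|\frac1n\sum_{i\ne j}p(X_i,X_j)\Big|>t\Big\}\le C_1\exp\left[-\frac{t}{C_1\{\sigma+(L^2t/n)^{1/3}\}}\right].$$

Fix $\eta>0$ and take $t=\eta nR$. Under (4.2), each of the two terms exceeds $\eta R$ in absolute value with probability at most $C\exp(-n^{1/10}/C)$. Here $C$ depends on $\eta$ but not on $\theta$.

Now suppose that $f$ is bounded. Put

$$p^*(x,y)=w_y(x)-\bar w(x)-\langle w_y,f\rangle+\langle\bar w,f\rangle,$$

$$\ell^*(x)=\bar w(x)-f(x)-\langle\bar w-f,f\rangle.$$

Direct substitution gives

$$\operatorname{CV}-\operatorname{ISE}=D_n-\frac2n\sum_i\ell^*(X_i)-\frac2{n(n-1)}\sum_{i\ne j}p^*(X_i,X_j),$$

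where $D_n=\|f\|^2-2n^{-1}\sum_if(X_i)$ is free of $\theta$.

The kernel $p^*$ is degenerate, with $|p^*|\le Cv$ and $E(p^*)^2\le v\sup f$. Moreover $E(\ell^*)^2\le\beta^2\sup f$. To bound $\ell^*$ itself, write $\bar w=\phi_{H/2}*u$, where $u$ is $\bar w$ with $H$ replaced by $H/2$. Since $u\le2^{d/2}\bar w$ pointwise, the Cauchy–Schwarz inequality gives $\sup\bar w\le Cv^{1/2}\tau$. Thus $\ell^*$ and the symmetrization of $p^*$ satisfy (4.2), and the same probability bound holds for them.

On $\Theta_n$, the function $w_y$ has $L^2$ and supremum norms at most $n^C$. It is Lipschitz in $\theta$ in both norms, with constant $n^C(1+|y|)$. Since $E|X|<\infty$, the functions $R$, ISE and CV are almost surely Lipschitz on $\Theta_n$, for large $n$, with a constant polynomial in $n$. A net with polynomially many points therefore approximates them to within $1/n=o(\inf R)$. The Borel–Cantelli lemma gives, almost surely,

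$$\sup_{\Theta_n}\left|\frac{\operatorname{ISE}}R-1\right|\to0,\qquad\sup_{\Theta_n}\frac{|\operatorname{CV}-\operatorname{ISE}-D_n|}R\to0, \tag{4.3}$$

the second for bounded $f$.

It remains to remove the restriction to $\Theta_n$. Let $\theta_n$ be any sequence with $R(\theta_n)\to0$ or $\operatorname{ISE}(\theta_n)\to0$. It is bounded by Lemma 2.1; in the second case we take $V_n$ to have the empirical distribution, which converges almost surely. Furthermore $v/n$ is bounded, being at most $R$ and at most $\|\hat f_\theta\|^2$. Hence $\det H_n\ge C^{-1}n^{-2}$, and $\theta_n\in\Theta_n$ eventually.

It follows first that $\inf_{\Theta_n}R=\inf R\sim M_n^*(f)$, and then from (4.3) that $\inf_{\Theta_n}\operatorname{ISE}=\inf\operatorname{ISE}$ for large $n$. Both assertions now follow from (4.3). □

The first assertion extends the lower bound of Theorem 3.1 to every data-driven choice of $\theta$. This includes centring at $\bar X$, variance correction and plug-in estimates of $b$. By the second, cross-validation estimates the mixture (3.3) with integrated squared error of order $n^{-4/5}$, without being told that any reduction of dimension is possible.

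## 5. Estimation with other kernels

For the normal kernel, Lemma 2.2 shows that being $K$-autoregressive is the same as having a normal factor. For other kernels the two properties differ, and they are the only possible sources of a gain in order.

**THEOREM 5.1.** *Let $K$ be any kernel as in Section* 1. *If the square integrable density $f$ has no normal factor and is not $K$-autoregressive, then $M_n^*(f)\asymp M_n(f)$.*

**PROOF.** By case (b) of Lemma 2.3, $\beta(\theta)\le\varepsilon_0$ implies $R(I,0,B)\le CR(\theta)$. Otherwise $R(\theta)>\varepsilon_0^2$. Hence $M_n(f)\le CM_n^*(f)$ for large $n$, and $M_n^*(f)\le M_n(f)$ always. □

**COROLLARY 5.1.** *Let $d=1$ and let $f$ be square integrable. If $f$ is normal or $K$-autoregressive, then $M_n^*(f)/M_n(f)\to0$. Otherwise this ratio is bounded away from zero.*

**PROOF.** The second statement is Theorem 5.1. By (2.4), the first needs only $M_n^*(f)=o(n^{-4/5})$. If $f$ is $K$-autoregressive, a fixed $\theta$ gives an unbiased estimator, so $M_n^*(f)=O(n^{-1})$. If $f$ is standard normal, take $A=(1-h^2)^{1/2}$, $c=0$ and $B=h$. Dominated convergence gives

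$$2\pi\beta^2=\int e^{-(1-h^2)\xi^2}|\kappa(h\xi)-e^{-h^2\xi^2/2}|^2d\xi=o(h^4).$$

It suffices to let $n^{1/5}h\to\infty$ slowly. □

For an example, let $K$ be symmetric with compact support, and let $X=\sum_{i\ge0}\alpha^iZ_i$ with $0<\alpha<1$. Then $\varphi_f(\xi)=\prod_i\kappa(\alpha^i\xi)$ decays faster than any power. So $f$ is infinitely differentiable and compactly supported, and it meets all the conditions of Wang's Theorem 4.1. His choice of parameters, derived for $h\to0$, gives a MISE of order $n^{-4/5}$.

However, the fixed values $r=\alpha^{-1}-1$ and $h=\alpha^{-1}$ in (1.1) give $O(n^{-1})$. Indeed $\theta=(\alpha,0,1)$ is unbiased, and centring at $\bar X$ adds at most $|\bar X|\,\|f'\|$ to the $L^2$ error. Without rescaling, no nonnegative kernel attains this rate at any density; see Chacón *et al.* (2007). Convolution identities of this kind also underlie the root-$n$ estimators of Schick and Wefelmeyer (2007) for linear time series.

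Finally we find what a normal factor is worth when the kernel is not normal.

**THEOREM 5.2.** *Let $K$ be spherically symmetric with finite fourth moments, and let its coordinates have fourth cumulant $\lambda\ne0$. Suppose that $f$ has square integrable derivatives up to order four, that $E|X|^4<\infty$, and that $f$ is not $K$-autoregressive. Then, with $0\le k\le d$ as in* (1.3),

$$M_n^*(f)\asymp n^{-8/(8+d+k)}.$$

**PROOF.** Let $\beta_0(\theta)$ be the value of $\beta(\theta)$ for the normal kernel. We have $|\kappa(\xi)-e^{-|\xi|^2/2}|\le C|\xi|^4$. Hence, for $A$ in a compact set of invertible matrices,

$$|\beta(\theta)-\beta_0(\theta)|\le C\|H\|^2. \tag{5.1}$$

For the upper bound take $c=0$ and

$$A=\operatorname{diag}\{I_k,(1-\eta^2)^{1/2}I_{d-k}\},\qquad B=\operatorname{diag}(\eta^2I_k,\eta I_{d-k}).$$

Then $\beta_0=O(\eta^4)$, so $R\le C(\eta^8+n^{-1}\eta^{-d-k})$. Choose $\eta=n^{-1/(8+d+k)}$.

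For the lower bound consider any sequence of parameters with $\beta\to0$. Since $f$ is not $K$-autoregressive, Lemma 2.1 shows that $B\to0$ and that $A$ approaches $\mathcal S$. Put $\varepsilon=\beta+\|H\|^2$. By (5.1), $\beta_0\le C\varepsilon$, so (3.2) gives

$$\|H_{11}\|+\|A_{21}\|\le C\varepsilon. \tag{5.2}$$

These blocks are absent if $k=0$.

Suppose that $k<d$. On a sufficiently small fixed ball about the origin, the function

$$D(\xi)=ic^T\xi+\log\varphi_g(A_1^T\xi)-\tfrac12|A_2^T\xi|^2+\log\kappa(B^T\xi)-\log\varphi_f(\xi)$$

equals $\log\varphi_{T_\theta f}-\log\varphi_f$ and has $L^2$ norm $O(\beta)$. Let $e$ be a unit vector in the last $d-k$ coordinates. The function $\log\varphi_f$ is quadratic in this direction. The moment conditions therefore give, uniformly on the ball and in $e$,

$$\partial_e^4D=O(\|A_{21}\|^4)+\{\lambda+o(1)\}(e^THe)^2.$$

Multiply by a fixed smooth probability density supported inside the ball, and integrate by parts four times. The left side becomes $O(\beta)$, so

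$$\|H_{22}\|^2\le C(\beta+\varepsilon^4). \tag{5.3}$$

Since $\|H\|\le\|H_{11}\|+\|H_{22}\|$, (5.2) and (5.3) yield $\varepsilon\le C\beta+C\varepsilon^2$. When $k=d$, (5.2) alone yields this. As $\varepsilon\to0$, we conclude that $\varepsilon\le C\beta$ eventually. Consequently

$$\det H\le\|H_{11}\|^k\|H_{22}\|^{d-k}\le C\beta^{(d+k)/2},$$

and

$$R\ge\beta^2+C^{-1}n^{-1}\beta^{-(d+k)/4}\ge C^{-1}n^{-8/(8+d+k)}.$$

Applying this to near-minimizers of $R$ completes the proof. □

The exponent is that of a standard estimator in $k+(d-k)/2$ dimensions. Each normal coordinate thus costs half a dimension, whereas with the normal kernel it costs nothing.

The spherical Epanechnikov kernel, scaled to identity covariance, has $\lambda<0$. Its characteristic function is a Bessel function divided by a power, and so has real zeros. Hence no density with a nonvanishing characteristic function is $K$-autoregressive for this kernel. Consider the mixture (3.3) with $p\ne1/2$ and $d=5$. The three estimators compare as follows.

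| Estimator | Order of the smallest MISE |
|---|---|
| Standard, either kernel | $n^{-4/9}$ |
| Rescaled, Epanechnikov kernel | $n^{-4/7}$ |
| Rescaled, normal kernel | $n^{-4/5}$ |

Once rescaling is allowed, the classically optimal kernel therefore has asymptotic efficiency zero relative to the normal kernel at this density.

## 6. Conclusions

Wang's characterization of the normal density is the one-dimensional case of a reduction of dimension. With the normal kernel, rescaling removes the independent normal factor of a square integrable non-normal density and changes the order of the MISE in no other way. For bounded densities with a finite mean, cross-validation realizes the whole gain. Under the conditions of Theorem 5.2, other spherical kernels remove only half of each normal dimension.

Our results concern one fixed density at a time. The constants depend on that density, and we have not evaluated them. For non-normal kernels the lower bounds are proved only for nonrandom parameters, and the exact rates at general $K$-autoregressive densities in two or more dimensions remain open. We have not studied the numerical minimization of the cross-validation criterion or its behaviour in small samples.
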